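# A Short Proof of the Bias and Variance Expansion of Constant Step Size Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the first-order expansion, due to Mangold, Durmus, Dieuleveut, Samsonov and Moulines, of the stationary bias and variance of FedAvg with heterogeneous clients and stochastic gradients. We treat a whole round as one perturbed minibatch step, and use the fact that it preserves the first, second and fourth stationary moments. The argument covers every step size up to $1/L$ and every number of local steps, and it only needs a fourth moment of the noise at the solution. We also show that a Taylor bound, which the original proof uses without listing it as an assumption, cannot be dropped.

## 1 INTRODUCTION

In federated averaging (FedAvg; McMahan et al., 2017), $N$ clients each take $H$ stochastic gradient steps of size $\gamma$, and a server averages the results. When $\gamma$ is constant, the server's iterates settle into a stationary distribution whose mean generally differs from the solution.

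The main theorem of Mangold et al. (2025a, Theorem 4) describes this distribution to first order. Its bias is the sum of a noise term of order $\gamma/N$ and a heterogeneity term of order $\gamma(H-1)$, up to an error $O(\gamma^2H^2+\gamma^{3/2}H)$. The original proof follows the local steps one at a time. It runs second and sixth moment recursions on recentered iterates, unrolls a Taylor expansion through powers of client-dependent matrices, and takes the heterogeneity term from a separate study of quadratic problems.

We show that these steps can be avoided. Our contributions are the following.

- We prove the theorem from three stationarity identities for a single round. Invariance of the fourth moment bounds the distance to the solution, invariance of the second gives the variance, and invariance of the first gives the bias.
- The same proof gives a stronger statement. The conditions $\gamma\le 1/(45L)$ and $\gamma\mu H\le1$ are relaxed to $\gamma\le1/L$, the noise assumption is weaker, and the error term $\gamma^{3/2}H$ gains a factor $N^{-1/2}$.
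- We clarify the smoothness that is required. The original proof uses a cubic bound on the Taylor remainder of each client's gradient, which its listed assumptions do not imply. We need this bound only for the average objective, and only for the bias. Without it, we prove the expansion with an extra $o(\gamma)$ term, and we show by an example that the original error bound can fail.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbols $\operatorname{avg}_c$ and $\operatorname{avg}_{c,h}$ denote uniform averages over $c\in\{1,\dots,N\}$ and $h\in\{0,\dots,H-1\}$. For a random vector $U$ and a family $U_\bullet=(U_1,\dots,U_N)$ of random vectors, we use the norms
$$
\|U\|=\mathbb E^{1/4}|U|^4,\qquad \|U_\bullet\|=\big(\operatorname{avg}_c\|U_c\|^2\big)^{1/2}.
$$
A single vector is identified with the constant family. The Minkowski and Cauchy–Schwarz inequalities give
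$$
\|\operatorname{avg}_cU_c\|\le\|U_\bullet\|,\qquad \operatorname{avg}_c\mathbb E\big[|U_c|\,|U'_c|\big]\le\|U_\bullet\|\,\|U'_\bullet\| .
$$
Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the dimension $d$ and on the constants in the assumptions in force. They do not depend on $\gamma$, $H$ or $N$.

## 2 PRELIMINARIES

**Federated Averaging.** Client $c$ has objective $f_c(x)=\mathbb E[F_c^{Z_c}(x)]$ on $\mathbb R^d$, and $\theta^\star$ minimizes $f=\operatorname{avg}_cf_c$. One round of FedAvg maps the server's parameter $\theta$ to $\theta^+$, where
$$
\theta_c^0=\theta,\qquad \theta_c^{h+1}=\theta_c^h-\gamma\nabla F_c^{Z_c^h}(\theta_c^h)\quad(0\le h<H),\qquad \theta^+=\operatorname{avg}_c\theta_c^H. \tag{1}
$$
The samples $Z_c^h$ are copies of $Z_c$, independent of each other and of $\theta$. We denote the resulting Markov kernel by $\kappa$, and we set $\eta=\gamma H$.

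**Assumptions.** Our standing hypotheses are the following.

**A1** (Regularity). *Each $F_c^z$ is convex with $L$-Lipschitz gradient, and $\mathbb E[\nabla F_c^{Z_c}(x)]=\nabla f_c(x)$. Each $f_c$ is $\mu$-strongly convex, with $\mu>0$, and three times differentiable, with $|\nabla^3f_c(x)[u,v]|\le M|u||v|$.*

In particular, $\nabla f_c$ is $L$-Lipschitz and $\nabla^2f_c$ is $M$-Lipschitz in operator norm. We abbreviate
$$
g_c=\nabla f_c(\theta^\star),\qquad \varepsilon_c=\nabla F_c^{Z_c}(\theta^\star)-g_c,\qquad J_c=\nabla^2f_c(\theta^\star),\qquad J=\nabla^2f(\theta^\star),
$$
and note that $\operatorname{avg}_cg_c=0$. We view $B=\nabla^3f(\theta^\star)$ as a linear map from matrices to vectors.

**A2** (Heterogeneity). $\operatorname{avg}_c|g_c|^2\le\zeta^2$.

**A3** (Noise at the Solution). $\|\varepsilon_c\|\le\tau$ *for every $c$.*

These hypotheses follow from assumptions A1–A3 of Mangold et al. (2025a). Our last assumption concerns the Taylor remainder
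$$
\rho(u)=\nabla f(\theta^\star+u)-Ju-\tfrac12B[uu^\top].
$$

**A4** (Taylor Remainder). $|\rho(u)|\le K|u|^3$ *for all $u\in\mathbb R^d$.*

This holds, for instance, when $\nabla^3f$ is Lipschitz. The first step of the original proof asserts this bound for every $f_c$ (the remainder is called $\mathcal R^c_{3,h}$ there), and A4 follows by averaging. Thus A4 adds nothing to what that proof uses.

## 3 RELATED WORK

**Stationary Bias of SGD.** The study of constant step size SGD through its invariant law goes back at least to Pflug (1986). Dieuleveut et al. (2020) derive its bias and variance from the invariance of the first two moments, and we apply their method to a whole round. Obtaining an invariant law from an $L^p$ contraction is also standard (Wu and Shao, 2004; see Li et al., 2025, for SGD).

**Stationary Bias in Federated Learning.** The expansion proved here is due to Mangold et al. (2025a), and our Proposition 1 adapts their $L^2$ contraction argument to $L^4$. Their approach has been extended to Scaffold (Mangold et al., 2025b) and to decentralized SGD (Versini et al., 2026). Tang and Peng (2026a,b) compute second-order bias coefficients for a common $C^5$ objective, bounded additive noise and fixed $H$. The identity from which we start the bias computation also appears in Tang and Peng (2026a, Section 5). To our knowledge, the original argument is the only earlier proof for general heterogeneous FedAvg.

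**Local Steps and Minibatches.** Comparing a round with a minibatch step, up to client drift, is a familiar way to obtain convergence rates (Karimireddy et al., 2020; Khaled et al., 2020). Expanding a gradient along the local trajectory, which produces a Hessian–gradient product, appears in Nichol et al. (2018). Our observation is that, at stationarity, the crudest bound on the drift is already accurate enough for the full expansion.

## 4 STOCHASTIC FEDAVG

### 4.1 FedAvg as a Markov Chain

We call (1) a *stationary round* when the law of $\theta$ is invariant for $\kappa$. We measure its distance to the solution by
$$
r=\max_{0\le h\le H}\|\theta_\bullet^h-\theta^\star\| .
$$

**Proposition 1** (Stationarity and Drift). *Assume A1–A3, and let $0<\gamma\le1/L$ and $H\ge1$. Then FedAvg has a unique stationary distribution $\pi^{(\gamma,H)}$, and a stationary round satisfies*
$$
r\lesssim1,\qquad \max_{0\le h\le H}\|\theta_\bullet^h-\theta\|\lesssim\eta. \tag{2}
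$$

The proof is in Appendix A.1. Using $\|\theta^+-\theta^\star\|=\|\theta-\theta^\star\|$, we then sharpen the first bound.

**Proposition 2** (Distance to the Solution). *Under the same conditions, $r^2\lesssim\eta r+\gamma/N$. Consequently,*
$$
r\lesssim\eta+\sqrt{\gamma/N},\qquad r^3\lesssim\eta r. \tag{3}
$$

We prove this in Appendix A.2. It takes the place of the moment recursions in Lemmas 5–8 of Mangold et al. (2025a).

### 4.2 Bias of FedAvg

For $\theta\sim\pi^{(\gamma,H)}$, define
$$
\bar\theta^{(\gamma,H)}=\mathbb E[\theta],\qquad \bar\Sigma^{(\gamma,H)}=\mathbb E[(\theta-\theta^\star)(\theta-\theta^\star)^\top].
$$
Let $\mathcal C=\operatorname{avg}_c\mathbb E[\varepsilon_c\varepsilon_c^\top]$, and let $\mathbf A$ be the inverse of the map $S\mapsto JS+SJ$. This map is self-adjoint with eigenvalues at least $2\mu$, so $\mathbf A$ has norm at most $1/(2\mu)$. The stochasticity and heterogeneity coefficients are
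$$
\mathrm b_{\mathrm s}=-J^{-1}B[\mathbf A\mathcal C],\qquad \mathrm b_{\mathrm h}=\operatorname{avg}_cJ^{-1}(J_c-J)g_c .
$$

**Theorem 1** (Bias and Variance of FedAvg). *Assume A1–A3, and let $0<\gamma\le1/L$ and $H\ge1$. Then*
$$
\bar\Sigma^{(\gamma,H)}=\frac\gamma N\mathbf A\mathcal C+O\Big(\gamma^2H^2+\frac{\gamma^{3/2}H}{\sqrt N}\Big). \tag{4}
$$
*If A4 also holds, then*
$$
\bar\theta^{(\gamma,H)}-\theta^\star=\frac{\gamma}{2N}\mathrm b_{\mathrm s}+\frac{\gamma(H-1)}2\mathrm b_{\mathrm h}+O\Big(\gamma^2H^2+\frac{\gamma^{3/2}H}{\sqrt N}\Big). \tag{5}
$$
*Without A4, (5) holds with an additional term that, for fixed $f$, is $o(\gamma)$ as $\gamma\to0$, uniformly in $H$.*

The proof is in Appendix A.3. Since $N\ge1$, (4) and (5) imply both conclusions of Mangold et al. (2025a, Theorem 4), on a larger range of $\gamma$ and $H$. The form of the remainder has a simple explanation: under A4, every error in the proof is bounded by the drift $\eta$ times the distance $r$, up to a constant.

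The next result shows that A4 cannot be removed from (5).

**Proposition 3** (A Bounded Third Derivative Is Not Enough). *Let $d=N=H=1$ and $F^z(x)=f(x)+zx$, where $Z$ is uniform on $\{-1,1\}$ and*
$$
f'(x)=x+\tfrac15|\sin x|^{5/2}.
$$
*Then A1–A3 hold, as do the listed assumptions of Mangold et al. (2025a, Theorem 4), and $\theta^\star=\mathrm b_{\mathrm s}=\mathrm b_{\mathrm h}=0$. However, $|\bar\theta^{(\gamma,1)}|\gtrsim\gamma^{5/4}$ for all small $\gamma$.*

We prove this in Appendix B. As $\gamma^{5/4}$ is not $O(\gamma^{3/2})$, the original statement has to be read with the Taylor bound that its proof uses.

## 5 CONCLUSION

The first-order bias and variance of FedAvg follow from three moment identities for one round and a crude bound on client drift. The general heterogeneous case can be treated directly, without first solving the deterministic, quadratic or homogeneous cases. We have not revisited the finer estimates that Mangold et al. (2025a) state for those special cases.

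---

# Supplementary Materials

## A Analysis of Stochastic FedAvg

We translate the problem so that $\theta^\star=0$. Besides elementary analysis, we use two textbook facts.

- *Co-coercivity* (Nesterov, 2004, Theorem 2.1.5). If $F$ is convex with $L$-Lipschitz gradient, then $|\nabla F(x)-\nabla F(y)|^2\le L\langle x-y,\nabla F(x)-\nabla F(y)\rangle$.
- *Completeness* (Villani, 2009, Theorem 6.18). The laws on $\mathbb R^d$ with finite fourth moment form a complete metric space under $\mathbf W_4(\nu,\nu')=\inf\{\|X-X'\|:X\sim\nu,\ X'\sim\nu'\}$.

### A.1 Stationarity and Drift – Proof of Proposition 1

**Contraction of a local step.** Let $T(x)=x-\gamma\nabla F_c^{Z_c}(x)$. For fixed $x,y$, co-coercivity and $\gamma L\le1$ give
$$
|T(x)-T(y)|^2\le|x-y|^2-\gamma\big\langle x-y,\nabla F_c^{Z_c}(x)-\nabla F_c^{Z_c}(y)\big\rangle .
$$
The right side never exceeds $|x-y|^2$, and its mean is at most $(1-\gamma\mu)|x-y|^2$. Hence $\mathbb E|T(x)-T(y)|^4\le(1-\gamma\mu)|x-y|^4$. Set $q=1-\gamma\mu/4$, so that $1-\gamma\mu\le q^4$. By conditioning, any pair $(X,Y)$ independent of $Z_c$ satisfies
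$$
\|T(X)-T(Y)\|\le q\|X-Y\|. \tag{6}
$$

**An invariant ball.** Take $Y=0$ in (6). Since $T(0)=-\gamma(g_c+\varepsilon_c)$, we get
$$
\|\theta_\bullet^{h+1}\|\le q\|\theta_\bullet^h\|+\gamma(\zeta+\tau)=q\|\theta_\bullet^h\|+(1-q)R,\qquad R=4(\zeta+\tau)/\mu .
$$
So if $\|\theta\|\le R$, then $\|\theta_\bullet^h\|\le R$ for every $h$, and $\|\theta^+\|\le R$.

**The stationary distribution.** Running two rounds with the same samples, (6) shows that $\kappa$ contracts $\mathbf W_4$ by the factor $q^H<1$. It also preserves the closed ball $\{\nu:\mathbf W_4(\nu,\delta_0)\le R\}$. Banach's theorem gives a fixed point $\pi$ in this ball, and therefore $r\le R$.

The contraction also gives $\delta_x\kappa^t\to\pi$ for every $x$. By dominated convergence, $\nu\kappa^t\to\pi$ weakly for every law $\nu$, so $\pi$ is the only stationary distribution.

**The drift.** Each step satisfies $\|\theta_\bullet^{h+1}-\theta_\bullet^h\|\le\gamma(\zeta+\tau+LR)$. Summing at most $H$ steps gives the second bound in (2). ∎

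### A.2 Distance to the Solution – Proof of Proposition 2

From now on the round is stationary. We write it as a single step,
$$
\theta^+=\theta-\eta V,\qquad V=\operatorname{avg}_{c,h}\nabla F_c^{Z_c^h}(\theta_c^h),
$$
and compare $V$ with the minibatch gradient $G(x)=\operatorname{avg}_{c,h}\nabla F_c^{Z_c^h}(x)$ at $x=\theta$ and at $x=0$. Set $\xi=G(0)$. Since the stochastic gradients are unbiased and $L$-Lipschitz, (2) gives
$$
\mathbb E[G(\theta)\mid\theta]=\nabla f(\theta),\qquad \|V-G(\theta)\|\lesssim\eta,\qquad \|V-\xi\|\lesssim r. \tag{7}
$$
Because $\operatorname{avg}_cg_c=0$, the vector $\xi$ is an average of $NH$ independent centered vectors $e_i$, namely $H$ copies of each $\varepsilon_c$. Therefore
$$
\mathbb E[\xi\xi^\top]=\frac{\mathcal C}{NH},\qquad \|\xi\|^4\le\frac{3\tau^4}{(NH)^2}. \tag{8}
$$
For the inequality, note that $\mathbb E[\langle e_i,e_j\rangle\langle e_k,e_l\rangle]$ vanishes unless the indices are equal in pairs. This leaves at most $3(NH)^2$ terms, each at most $\tau^4$.

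**Invariance of the fourth moment.** Let $m=\|\theta\|=\|\theta^+\|\le r$, and put $a=|\theta|^2$ and $b=|\theta^+|^2$. Then
$$
2\eta\langle\theta,V\rangle=a-b+\eta^2|V|^2,\qquad a-b=\eta\langle V,\theta+\theta^+\rangle .
$$
Stationarity gives $\mathbb E[a^2]=\mathbb E[b^2]$, that is, $\mathbb E[a(a-b)]=\frac12\mathbb E[(a-b)^2]$. Multiply the first identity by $a$ and take expectations. The second identity and Cauchy–Schwarz then give
$$
2\eta\,\mathbb E[a\langle\theta,V\rangle]=\tfrac12\mathbb E[(a-b)^2]+\eta^2\,\mathbb E[a|V|^2]\le3\eta^2m^2\|V\|^2 .
$$
In the other direction, $\langle\theta,\nabla f(\theta)\rangle\ge\mu|\theta|^2$, so the first part of (7) and Hölder's inequality give
$$
\mathbb E[a\langle\theta,V\rangle]\ge\mu m^4-m^3\|V-G(\theta)\| .
$$
Combining the two bounds, we obtain the following inequality, which is trivial if $m=0$:
$$
\mu m^2\le m\|V-G(\theta)\|+\tfrac32\eta\|V\|^2. \tag{9}
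$$

**Final result.** By (7), (8) and $r\lesssim1$, we have $\|V\|^2\lesssim r+1/(NH)$. Thus (7) and (9) yield $m^2\lesssim\eta r+\gamma/N$. The drift bound in (2) gives $r-m\lesssim\eta$, so
$$
r^2\le m^2+2r(r-m)\lesssim\eta r+\gamma/N .
$$
Solving this quadratic inequality gives $r\lesssim\eta+\sqrt{\gamma/N}$. Since $r\lesssim1$ and $\gamma/N\le\eta$, it also gives $r^2\lesssim\eta$, and hence $r^3\lesssim\eta r$. ∎

### A.3 Bias and Variance – Proof of Theorem 1

By (3), we have $\eta r\lesssim\gamma^2H^2+\gamma^{3/2}H/\sqrt N$, so it suffices to prove (4) and (5) with error $O(\eta r)$. Also by (3), $\mathbb E|\theta|^3\le r^3\lesssim\eta r$. We write $\Sigma=\mathbb E[\theta\theta^\top]$.

**Invariance of the second moment.** Expanding $\mathbb E[(\theta-\eta V)(\theta-\eta V)^\top]=\Sigma$ gives
$$
\mathbb E[V\theta^\top]+\mathbb E[\theta V^\top]=\eta\,\mathbb E[VV^\top]. \tag{10}
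$$
On the left, we replace $V$ by $G(\theta)$. Using (7) and $|\nabla f(x)-Jx|\le M|x|^2/2$,
$$
\mathbb E[V\theta^\top]=\mathbb E[\nabla f(\theta)\theta^\top]+O(\eta r)=J\Sigma+O(\eta r).
$$
On the right, we replace $V$ by $\xi$. Using (7), (8) and $\|V\|+\|\xi\|\lesssim1$,
$$
\eta\,\mathbb E[VV^\top]=\eta\,\mathbb E[\xi\xi^\top]+O(\eta r)=\frac\gamma N\mathcal C+O(\eta r).
$$
So (10) reads $J\Sigma+\Sigma J=\frac\gamma N\mathcal C+O(\eta r)$. Applying $\mathbf A$ gives
$$
\Sigma=\frac\gamma N\mathbf A\mathcal C+O(\eta r), \tag{11}
$$
which proves (4).

**Invariance of the first moment.** Since $\mathbb E[\theta^+]=\mathbb E[\theta]$ and $Z_c^h$ is independent of $\theta_c^h$,
$$
0=\mathbb E[V]=\operatorname{avg}_{c,h}\mathbb E[\nabla f_c(\theta_c^h)]. \tag{12}
$$
Let $\Delta_c^h=\theta_c^h-\theta$, so that $\mathbb E[\Delta_c^h]=-\gamma\sum_{\ell<h}\mathbb E[\nabla f_c(\theta_c^\ell)]$. The Lipschitz continuity of $\nabla^2f_c$ and of $\nabla f_c$ gives, respectively,
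$$
\begin{aligned}
\big|\nabla f_c(\theta_c^h)-\nabla f_c(\theta)-J_c\Delta_c^h\big|&\le M\big(|\theta|+|\theta_c^h|\big)|\Delta_c^h|,\\
\big|\mathbb E[\Delta_c^h]+\gamma h\,g_c\big|&\le\gamma L\sum_{\ell<h}\mathbb E|\theta_c^\ell| .
\end{aligned}
$$
After taking expectations and averaging over $c$, both right sides are $O(\eta r)$, by (2) and the definition of $r$. We substitute into (12). As $J_c$ has operator norm at most $L$, the average of $h$ is $(H-1)/2$, and $\operatorname{avg}_cJ_cg_c=J\mathrm b_{\mathrm h}$, we find
$$
\mathbb E[\nabla f(\theta)]=\frac{\gamma(H-1)}2J\mathrm b_{\mathrm h}+O(\eta r).
$$
By the definition of $\rho$, the left side equals $J\,\mathbb E[\theta]+\frac12B[\Sigma]+\mathbb E[\rho(\theta)]$. Inserting (11) and multiplying by $J^{-1}$ gives
$$
\mathbb E[\theta]=\frac\gamma{2N}\mathrm b_{\mathrm s}+\frac{\gamma(H-1)}2\mathrm b_{\mathrm h}-J^{-1}\mathbb E[\rho(\theta)]+O(\eta r). \tag{13}
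$$
Under A4, $\mathbb E|\rho(\theta)|\le K\,\mathbb E|\theta|^3\lesssim\eta r$, which proves (5).

**The remainder without A4.** Equation (13) did not use A4. Let $\omega(t)=\sup_{0<|u|\le t}|\rho(u)|/|u|^2$. By A1 and Taylor's theorem, $\omega\le M$ and $\omega(t)\to0$ as $t\to0$.

If $\eta\ge\sqrt\gamma$, then $r\lesssim\eta$ by (3), so $\mathbb E|\rho(\theta)|\le Mr^2\lesssim\eta r$. Otherwise $r\lesssim\sqrt\gamma$. In that case we use $|\rho(u)|\le\omega(t)|u|^2+M|u|^4/t^2$ with $t=\gamma^{1/4}$, and obtain
$$
\mathbb E|\rho(\theta)|\lesssim\gamma\,\omega(\gamma^{1/4})+\gamma^{3/2}=o(\gamma),
$$
uniformly in $H$. ∎

## B Role of the Taylor Remainder – Proof of Proposition 3

The function $x\mapsto|\sin x|^{5/2}$ is periodic and $C^2$. It vanishes at $0$ together with its first two derivatives, and its first derivative is bounded by $5/2$. Thus $\frac12\le f''\le\frac32$, the derivative $f'''$ is bounded, $f'(0)=f'''(0)=0$ and $f''(0)=1$. The gradient noise is $\pm1$ at every point, and there is a single client. All the assumptions named in the statement therefore hold, with $\theta^\star=\mathrm b_{\mathrm s}=\mathrm b_{\mathrm h}=0$.

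By (4) and (3), neither of which uses A4, we have $\mathbb E[\theta^2]=\gamma/2+O(\gamma^{3/2})$ and $\mathbb E[\theta^4]=O(\gamma^2)$. Since $\sin^2x\ge x^2-x^4/3$, it follows that $\mathbb E[\sin^2\theta]\ge\gamma/4$ for small $\gamma$. Finally, (12) reads $\mathbb E[f'(\theta)]=0$, so Jensen's inequality gives
$$
-\mathbb E[\theta]=\tfrac15\,\mathbb E|\sin\theta|^{5/2}\ge\tfrac15\big(\mathbb E[\sin^2\theta]\big)^{5/4}\ge\tfrac15(\gamma/4)^{5/4}.
$$
This is the claimed lower bound. ∎
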